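# The Exact Detection Limit for Weak Principal Components under Gaussian Sensor Noise with Unknown, Unequal Variances

Claude

*Autonomous unpublished manuscript*

When sensors have unknown and unequal noise variances, part of a weak principal component (PC) can be explained away as noise. We determine how much this costs. For $m$ sensors tied by $d$ linear balances and $N$ independent Gaussian samples, the critical signal-to-noise ratio is $\sqrt{d/(\rho N)}$, where $\rho$ is the largest eigenvalue of an explicit operator built from the balances. The result is asymptotic, with $N\ge m^{1+c}$ for a fixed $c>0$. It covers every balance structure that identifies the noise variances and keeps $\kappa=2m/[d(d+1)]$ away from the Ledermann limit $\kappa=1$.

Above the critical value, a polynomial-time rule counts a bounded number of weak PCs in typical directions. It needs known balances, or sufficiently strong dominant PCs, or a long record with accurate starting variances and dominant PCs above the noise level. Below the critical value, in the last two settings and with enough samples to estimate the variances, no rule is consistent. We also prove $1-\kappa\le\rho\le\sqrt{1-\kappa}+o(1)$ and evaluate $\rho$ for random balances and highly connected flow networks.

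## 1. Introduction

Principal component analysis (PCA) is used for process monitoring, fault identification, and sensor reconstruction. Each use depends on the number of PCs kept in the model. The dominant PCs are usually evident, and the difficulty lies with the few that are close to the noise.

Valle, Li, and Qin [1] compared eleven selection methods. They sought an objective criterion that stays consistent when the noise variances differ, a case that the information criteria of Wax and Kailath [2] exclude. They recommended the variance of the reconstruction error (VRE) and gave sufficient conditions for its consistency. For unequal noise, these conditions concern the exact covariance matrix. They require the noise eigenvalues to be close together and the last signal eigenvalue to be at least twice the largest of them. This leaves open which PCs can be found from $N$ samples by any method.

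Four lines of work bear on that question:

(1) For equal noise variances, the answer is the phase transition of Baik, Ben Arous, and Péché [3]. Onatski, Moreira, and Hallin [4] showed that it is also a limit on testing. In our notation its value is $\sqrt{d/N}$.

(2) For unequal variances, whitening and rescaling methods are available [5–8]. Their analyses take the number of PCs to be small compared with $m$. A process with $d$ balances has $m-d$ PCs, which can be nearly all of $m$.

(3) Factor analysis describes when the variances can be identified at all [9, 10]. Ledermann's count requires $m\le d(d+1)/2$. The iterative PCA of Narasimhan and Shah [11] estimates balances and variances together in this range. Farnè [12] measures a weak factor by its distance from a tangent cone of the smaller model and derives a detection floor. These works do not locate a high-dimensional phase transition.

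(4) For a symmetric random matrix with independent entries and blockwise constant variances, a spectral method was proposed by Pak, Ko, and Krzakala [13] and analyzed in [14, 15]. De and Kunisky [16] proved lower bounds for general variance profiles. In our problem the noise is projected on a general subspace of matrices, so its entries are dependent.

This paper has three aims:

(1) Give a rule that counts the weak PCs down to an explicit limit $\theta_*$, under the assumptions of section 2.3.

(2) Show that no rule can go below $\theta_*$.

(3) Compute $\theta_*$, and so connect the limit of [3] with the bound of [9].

Section 2 sets up the model, and section 3 gives the selection procedure. Section 4 states its consistency and optimality. Section 5 evaluates the limit, and section 6 draws conclusions. The proofs are in the appendices.

## 2. Process Model and the Redundancy Operator

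**2.1. Notation.** The samples are

$$x(k)=As(k)+\sum_{j=1}^r a_jf_j(k)+n(k)\in\mathbb R^m,\qquad k=1,\dots,N. \tag{1}$$

Here $s(k)\sim N(0,I_p)$, $f_j(k)\sim N(0,1)$, and $n(k)\sim N(0,D)$ are all independent. The matrix $D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_m^2)$ is positive and unknown. The $p$ columns of $A$ describe the *dominant* PCs, and the $a_j$ describe the *weak* PCs. These vectors are linearly independent, so the true number of PCs is $q=p+r$. The sample covariance is $S=N^{-1}\sum_kx(k)x(k)^T$.

Let $d=m-p$. The balances form a $d\times m$ matrix $B$, with columns $b_i$, such that

$$BA=0,\qquad BDB^T=I.$$

This fixes $B$ up to an orthogonal factor on the left. Write $Ba_j=\sqrt{\theta_j}\,v_j$ with $\|v_j\|=1$. The residual $Bx$ then has covariance

$$I+\Theta,\qquad \Theta=\sum_j\theta_jv_jv_j^T.$$

Thus $\theta_j$ is the signal-to-noise ratio of the $j$th weak PC. For the dominant PCs the corresponding ratio is $\tau=\lambda_{\min}(A^TD^{-1}A)$, with $\tau=\infty$ if $p=0$.

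We write $\lambda_j$ for the $j$th largest eigenvalue and $t_+$ for $\max(t,0)$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$.

**2.2. What the Noise Can Imitate.** A change in the noise variances moves the residual covariance within

$$T=\mathrm{span}\{b_1b_1^T,\dots,b_mb_m^T\}.$$

Note that $I\in T$. In the space of symmetric $d\times d$ matrices, let $\Pi$ be the orthogonal projector on $T$ and $\mathcal P$ the projector on $T^\perp$.

For data scaled to unit noise, the VRE of sensor $i$ in the residual model $B$ is $u_i=b_i^T(BSB^T)b_i/\|b_i\|^4$. The $m$ values $u_i$ are therefore coordinates of $\Pi(BSB^T)$. This is exactly the part of the residual covariance that unknown noise can imitate. We use reconstruction errors to estimate the noise, and look for weak PCs in the complementary part.

Let $Q_1,Q_2,\dots$ be an orthonormal basis of $T^\perp$. Define the *redundancy operator* on real $d\times d$ matrices by

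$$\Phi(E)=\frac2d\sum_aQ_aEQ_a. \tag{2}$$

It does not depend on the basis, it is self-adjoint, and it preserves positive semidefiniteness. Let $\rho=\rho_1\ge\rho_2\ge\cdots$ be its eigenvalues. The detection limit is

$$\boxed{\ \theta_*=\sqrt{\frac{d}{\rho N}}\ } \tag{3}$$

**2.3. Assumptions.** Put

$$\kappa=\frac{2m}{d(d+1)},\qquad G_{ij}=\sigma_i^2\sigma_j^2(b_i^Tb_j)^2,\qquad g=\|G^{-1}\|.$$

Nonsingularity of $G$ is the usual local identifiability condition [10]. When $r=0$, the matrix $NG/2$ is the Fisher information of the residuals about the $\log\sigma_i^2$.

We consider sequences of models with $m\to\infty$ and an arbitrary fixed constant $K>1$.

**A1.** $G$ is nonsingular, $\kappa\le1-1/K$, and $N\ge m^{1+1/K}$.

**A2.** $r\le K$, and $a_j^TD^{-1}a_j\le K\sqrt{d/N}$ for each $j$.

The dominant part of the model falls under one of three cases:

(a) The row space of $B$ is known, for example from a flowsheet.

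(b) Nothing is known, and $\tau\ge gm^{1+1/K}$.

(c) $\tau\ge1$ and $N\ge(gm)^3$. Starting values for the $\sigma_i^2$ are given, and their vector of relative errors has Euclidean norm at most $1/(gm)$.

In cases (b) and (c), neither $B$ nor $p$ is given.

**2.4. Typical Directions.** Some directions are invisible: if $v$ is parallel to $b_i$, then $\mathcal P(vv^T)=0$. Such directions are exceptional.

Set $\eta=1/\log d$. For a tuple $t$ of nonnegative numbers, let $\pi_j(t)$ be the $j$th largest of the products $t_k(\rho_i)_+$, with $\pi_j=0$ for the empty tuple. We call the weak PCs *typical* if

$$\max_{j\le d}\big|\lambda_j(\mathcal P\Theta)_+-\pi_j(\theta_1,\dots,\theta_r)\big|\le\eta^2\theta_*. \tag{4}$$

**Lemma 1.** Assume A1 and A2, and let $v_1,\dots,v_r$ be independent and uniform on the unit sphere. For some $\gamma>0$, the left side of eq 4 is $O(d^{-\gamma}\theta_*)$ with probability tending to 1.

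Appendix A contains the proof. No structure of $B$ is required beyond A1.

## 3. Selection Procedure

**3.1. Fitting the Noise Variances.** For a trial balance matrix $\hat B$, put $W=\hat BS\hat B^T$. Let $\mathrm{fit}(\hat B)$ be the real diagonal matrix $\hat D$ that minimizes

$$\|I-W^{-1/2}\hat B\hat D\hat B^TW^{-1/2}\|_F. \tag{5}$$

This is generalized least squares [17]. Its normal equations are linear:

$$\hat b_i^TW^{-1}\hat B\hat D\hat B^TW^{-1}\hat b_i=\hat b_i^TW^{-1}\hat b_i,\qquad i=1,\dots,m.$$

They say that, when each sensor is best reconstructed from the balances, its observed VRE equals the value that noise alone would produce.

**3.2. Counting the PCs.** The procedure has four steps.

(1) In case (a), take any $\hat B$ with the known row space and set $\hat D=\mathrm{fit}(\hat B)$. In case (b), start from $\hat D=\mathrm{fit}(I_m)$. In case (c), start from the given values. In cases (b) and (c), repeat the following $\lceil\log_2N\rceil+1$ times. Find the orthonormal eigenvectors $\phi$ of $S^{-1/2}\hat DS^{-1/2}$ with eigenvalues above $3/4$, let $\hat B$ have the rows $\phi^TS^{-1/2}$, and set $\hat D=\mathrm{fit}(\hat B)$.

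(2) Let $d$ be the number of rows of $\hat B$. Multiply $\hat B$ on the left by $(\hat B\hat D\hat B^T)^{-1/2}$. Compute $\hat\Phi$, $\hat\rho$, and $\hat\pi_j$ from its columns, and form

$$Y=\sqrt{\frac N{d\hat\rho}}\,(\hat BS\hat B^T-I).$$

(3) For $t$ on the grid $1+\eta,1+2\eta,\dots$ up to $1/\eta$, form the index matrix

$$H(t)=\frac Yt-\frac{\hat\Phi(I)}{\hat\rho\,t^2}. \tag{6}$$

Let $\nu_j$ be the largest grid value with $\lambda_j(H(t))>1$. Set $\nu_j=1$ if there is none.

(4) Let $\hat r$ be the smallest $k\le\sqrt{\log d}$ for which some $k$-tuple $t$ of grid values satisfies

$$\max_{j\le d}\big|\nu_j-\max\{1,\hat\pi_j(t)/\hat\rho\}\big|\le4\eta. \tag{7}$$

Select $l=m-d+\hat r$ PCs. If any step is undefined, select $l=m$.

The procedure takes polynomially many arithmetic operations and does not depend on the units of the sensors. Step 1 is a version of iterative PCA [11]. Equation 6 adapts the matrix of [13], which is related to the Bethe Hessian [18]. Step 4 is needed because $\rho_2$ can be comparable to $\rho_1$. One weak PC can then produce several values $\nu_j>1$.

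## 4. Consistency and Optimality

**4.1. Above the Limit.**

**Theorem 1.** Assume A1, A2, and one of cases (a)–(c), and let the weak PCs be typical. For every fixed $\varepsilon>0$, with probability tending to 1,

$$p+\#\{j:\theta_j\ge(1+\varepsilon)\theta_*\}\ \le\ l\ \le\ p+\#\{j:\theta_j>\theta_*\}.$$

Appendices B and C contain the proof. Three points should be noted:

(1) The procedure does not overestimate asymptotically. It returns $q$ when every weak PC exceeds the limit by a fixed factor.

(2) No bound on the ratios of the noise variances is imposed.

(3) In case (a) only $Bx$ is used. The dominant signal $s(k)$ may then be any sequence, and the size of $g$ is irrelevant.

**4.2. Below the Limit.**

**Theorem 2.** Take a model with $r=0$ that satisfies A1, $N\ge g$, and the inequalities on $\tau$ and $N$ in case (b) or (c). Fix $\varepsilon\in(0,1)$ and let $0<\theta\le(1-\varepsilon)\theta_*$. There is a randomly drawn alternative model with $p+1$ PCs and the following properties:

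(1) Its weak PC is always typical and has strength $(1+o(1))\theta$. Its noise variances, $g$, and $\theta_*$ are within factors $1+o(1)$ of the original ones. Its $\tau$ is at least $1-o(1)$ times the original one.

(2) Every rule that selects $p$ with probability tending to 1 under the original model also selects $p$ with probability tending to 1 under the alternative.

In case (b) all the alternatives have the same $A$, so the conclusion holds even when the balances are known. In case (c) the original variances are admissible starting values for all the alternatives.

Appendix D contains the proof. The theorem places no restriction on the form or the cost of the rule, so it applies to all eleven methods compared in [1].

## 5. Comparisons on Three Classes of Processes

**Theorem 3.** Let $\kappa\le1-1/K$.

(1) *Arbitrary balances.* If $G$ is nonsingular, then

$$1-\kappa\le\rho\le\sqrt{1-\kappa}+o(1).$$

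(2) *Random balances.* Let the row space of $B$ be that of a $d\times m$ standard Gaussian matrix. Let $D$ be deterministic, with $\max_i\sigma_i/\min_i\sigma_i$ bounded. Then, with probability tending to 1, $g=O(m^2)$ and

$$\theta_*=(1+o(1))\sqrt{\frac{d}{N(1-\kappa)}}.$$

(3) *Flow networks.* Let the balances be the mass balances of $d$ units, with one sensor on each stream. Suppose each unit has one stream to the environment and at most one stream to each other unit. Suppose also that each stream carries a uniformly vanishing share of the total noise variance at each unit it touches. Then

$$\rho=\lambda_1(\bar A)/d+o(1),$$

where $\bar A$ is the adjacency matrix of the pairs of units *not* joined by a stream.

Appendix E contains the proof. The theorem has these consequences:

(1) Compared with the classical limit $\sqrt{d/N}$, unknown variances multiply the required number of samples by $1/\rho$. This factor tends to 1 if and only if $m=o(d^2)$. There can therefore be no loss even when the PCs fill a fraction $1-o(1)$ of the sensor space.

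(2) The factor lies asymptotically between $(1-\kappa)^{-1/2}$ and $(1-\kappa)^{-1}$. It grows without bound near the Ledermann limit for every balance structure.

(3) Both extremes occur. A network whose units have equal degrees has $\rho=1-\kappa+o(1)$. If the missing streams are exactly those inside one group of units, then $\rho=\sqrt{1-\kappa}+o(1)$. Hence the counts $m$, $d$, and $N$ alone do not determine the limit.

## 6. Conclusions

Under the stated assumptions, the effect of unknown sensor noise on the selection of weak PCs is described by one computable number, $\rho$. The procedure of section 3 reaches the resulting limit, and no rule improves on it.

The theorems do not cover $N$ proportional to $m$, non-Gaussian or autocorrelated noise, or PCs whose strength lies between the weak and dominant ranges. The conditions in cases (b) and (c) are sufficient, and we do not claim they are necessary. The tolerance $\eta$ was chosen for the proofs and has not been tuned or tested on plant data.

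## Nomenclature

$B$ = balance matrix

$d$ = number of balances

$g$ = conditioning of the noise variance estimates

$l$ = selected number of PCs

$p,\ r,\ q$ = numbers of dominant, weak, and all PCs

$T$ = span of the matrices $b_ib_i^T$

*Greek Letters*

$\theta_j,\ \tau$ = signal-to-noise ratios of the weak and dominant PCs

$\theta_*$ = detection limit

$\kappa$ = Ledermann ratio

$\Phi,\ \rho$ = redundancy operator and its largest eigenvalue

## Appendix A

Throughout, $C$ and $\gamma$ are positive constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. Matrix errors $O(\cdot)$ and $O_F(\cdot)$ are in the spectral and Frobenius norms. Since $\kappa<1$, we have $\sqrt m\le d\le m$.

We often use the following elementary fact. If two linear maps satisfy $\|(\mathcal A-\mathcal A')\delta\|\le\zeta\|\mathcal A\delta\|$ for all $\delta$, with $\zeta\le1/2$, then the projectors on their ranges differ by $O(\zeta)$.

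**Lemma 2.**

(1) $\sum_j\rho_j^2\le4$, and $\|\Phi(E)\|\le2\|E\|_*/d\le2\|E\|_F/\sqrt d$.

(2) $\rho=\max_j|\rho_j|\ge1-\kappa$, and $\rho$ has a positive semidefinite eigenvector.

(3) If $\Phi'$ arises from another projector $\mathcal P'$, then

$$\|\Phi-\Phi'\|_F=\tfrac2d\|\mathcal P-\mathcal P'\|_F\le2\|\mathcal P-\mathcal P'\|,\qquad\|\Phi(I)-\Phi'(I)\|\le2\|\mathcal P-\mathcal P'\|.$$

*Proof.* The entries of $\frac d2\Phi=\sum_aQ_a\otimes Q_a$ are a rearrangement of the entries $\mathcal P_{ijkl}=\sum_a(Q_a)_{ij}(Q_a)_{kl}$. This gives the first statements in (1) and (3).

For unit vectors $u,u',w,w'$, the Cauchy–Schwarz and Bessel inequalities give $|\sum_a(u^TQ_aw)(w'^TQ_au')|\le1$. This proves the rest of (1). The rest of (3) follows from

$$u^T\Phi(I)u=\frac2d\sum_k\big\|\mathcal P\big(\tfrac12(u\xi_k^T+\xi_ku^T)\big)\big\|_F^2,$$

where the $\xi_k$ are the coordinate vectors.

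For (2), let $E=\sum_is_iu_iw_i^T$ be a singular value decomposition. Then

$$\mathrm{tr}(E^TQ_aEQ_a)=\sum_{i,j}s_is_j(u_i^TQ_au_j)(w_i^TQ_aw_j).$$

Its absolute value is at most the average of the same expression for $(EE^T)^{1/2}$ and $(E^TE)^{1/2}$. So the largest absolute Rayleigh quotient is attained at a positive semidefinite matrix, where it is nonnegative. The quotient at $I$ is $(1+1/d)(1-\kappa)$. QED

**Proof of Lemma 1.** Put $t_k=\theta_k/\theta_*\lesssim1$. Take independent $w_k\sim N(0,I/d)$, and let $M=\sum_kt_k\mathcal P(w_kw_k^T)$. Normalizing the $w_k$ changes $M$ by $O_F(d^{-1/4})$ with probability tending to 1. It therefore suffices to treat $M$.

*Fourth moment.* Expand $\mathbb E\,\mathrm{tr}M^4$ by Wick's formula. Four copies of the tensor $\mathcal P$ are joined in a cycle by the trace. Each has two further indices, and these eight indices are paired, with total weight $d^{-4}$. Pairings within one copy vanish because $\mathrm{tr}\,Q_a=0$.

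Suppose that two neighboring copies are not joined by any pair. They then share just one index. We have $\|\mathcal P\|_F\le d$. Viewed as a map from one index to the other three, $\mathcal P$ has norm $\|\sum_aQ_a^2\|^{1/2}\le\sqrt d$. The contraction of these two copies thus has Frobenius norm at most $d^{3/2}$. By Cauchy–Schwarz, the whole term is $O(d^{-4}d^{3/2}d^2)=O(d^{-1/2})$.

The remaining 16 pairings follow the cycle and force all four labels $k$ to agree. Each contributes

$$t_k^4d^{-4}\sum_{a,b,c,e}[\mathrm{tr}(Q_aQ_bQ_cQ_e)]^2=t_k^4\,\mathrm{tr}\,\Phi^4/16.$$

Therefore

$$\mathbb E\,\mathrm{tr}M^4=\sum_{k,j}(t_k\rho_j)^4+O(d^{-1/2}). \tag{8}$$

*A compression of $M$.* Let $\omega=d^{-1/16}$. At most $4/\omega^2$ eigenvalues satisfy $|\rho_j|\ge\omega$. Choose eigenvectors $E_j$ for them with $\mathrm{tr}(E_i^TE_j)=d\,\delta_{ij}$. Lemma 2 gives $\|E_j\|\le2/\omega$. Let $V$ have the columns $E_jw_k$. Wick's formula gives

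$$\mathbb E\,V^TV=I,\qquad\mathbb E\,V^TMV=\mathrm{diag}(t_k\rho_j).$$

Indeed, an entry of the second matrix vanishes unless both columns have the same $k$. It then equals $2t_kd^{-2}\sum_a\mathrm{tr}(Q_aE_i^TQ_aE_j)=t_k\rho_j\delta_{ij}$.

Each entry of $V^TV$ and $V^TMV$ is a multilinear form in the $w_k$ with norm $O(\omega^{-2})$. By the Gaussian Poincaré inequality, its variance is $O(\omega^{-4}/d)$. There are $O(\omega^{-4})$ entries. Hence both matrices are within $O_F(\omega^2)$ of their means on an event of probability $1-O(\omega^4)$.

On this event, the compression $M_0$ of $M$ to the range of $V$ is $\mathrm{diag}(t_k\rho_j)+O_F(\omega^2)$ in an orthonormal basis. The omitted eigenvalues have $\sum\rho_j^4\le4\omega^2$. So $\mathrm{tr}M_0^4$ is within $O(\omega^2)$ of eq 8.

*Comparison.* Interlacing gives $\lambda_j(\pm M)_+\ge\lambda_j(\pm M_0)_+$. Thus $\mathrm{tr}M^4-\mathrm{tr}M_0^4$ is nonnegative, and its expectation over the event is $O(\omega^2)$. By Markov's inequality it is at most $\omega$ with probability tending to 1. Since $(a-b)^4\le a^4-b^4$ for $a\ge b\ge0$, we obtain

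$$\max_j|\lambda_j(M)_+-\pi_j(t)|\lesssim\omega^{1/4}.\qquad\text{QED}$$

## Appendix B

This appendix analyzes the index matrix. Put $\Psi=\Phi/\rho$, so that $\Psi$ has norm 1. For independent $z_k\sim N(0,I_d)$ and $N-m\le n\le N$, let

$$X=(nd\rho)^{-1/2}\sum_{k=1}^n\mathcal P(z_kz_k^T).$$

Then $\mathbb EX=0$ and $\mathbb E\,XZX=\Psi(Z)$.

We use three results: universality of the spectrum for sums of independent matrices [19, Theorem 2.7], the two-sided comparison of a Gaussian matrix with its free model [15, Corollary 2.3], and Lehner's formula [20], which is eq 1.6 of [15]. Together they give the following statement.

*Let $\Xi$ be a sum of independent, centered, symmetric $d\times d$ matrices $\Xi_k$. Suppose $\|\mathbb E\,\Xi^2\|\lesssim1$. Suppose that $\mathbb E\max_k\|\Xi_k\|^2$ and the norm of the covariance matrix of the entries of $\Xi$ are $O(d^{-\gamma_0})$ for some $\gamma_0>0$. Then for each deterministic symmetric $H$, with probability $1-O(d^{-\gamma})$,*

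$$\lambda_1(H+\Xi)=\inf_{Z\succ0}\lambda_1\big(H+Z^{-1}+\mathbb E\,\Xi Z\Xi\big)+O(d^{-\gamma}). \tag{9}$$

*The constants do not depend on $H$.*

This applies to $\Xi=cX$ with $|c|\le1$. Indeed, $\|\Psi(I)\|\le2/\rho$, the covariance norm is at most $2/(d\rho)$, and $\mathbb E\max_k\|\Xi_k\|^2\lesssim(d+\log n)^2/(nd)$. Taking $H=0$ and $Z=I$ shows that $\|X\|\lesssim1$ with probability tending to 1.

**Lemma 3.** Let $M$ be deterministic and symmetric, with $\|M\|_F\lesssim1$. Put $H^\circ(t)=(M+X)/t-\Psi(I)/t^2$. With probability tending to 1, the following hold for all $j$ and all grid values $t$:

(1) If $\lambda_j(M)\le t-\eta$, then $\lambda_j(H^\circ(t))\le1-\eta^4/2$.

(2) If $\lambda_j(M)\ge t+\eta$, then $\lambda_j(H^\circ(t))\ge1+\eta^4$.

*Proof.* We apply eq 9 to $\eta^{-C}$ deterministic matrices, so a union bound is available. Fix $t$ and put $c=1/t$. Then $1-c^2\ge\eta/2$.

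(1) Let $M'$ be $M$ with its eigenvalues above $t-\eta$ replaced by zero. Then $c\lambda_1(M')\le1-\eta^2$. By Weyl's inequality it suffices to bound $\lambda_1(c(M'+X)-c^2\Psi(I))$.

Let $F=\sum_{k\ge0}c^{2k}\Psi^k(I)\succeq0$. Then $F=I+c^2\Psi(F)$ and $\|F\|_F\lesssim\sqrt d/\eta$. Lemma 2 gives $\|F\|\lesssim1/\eta$. Define

$$Z_0=I+\eta^4F,\qquad Z^{-1}=Z_0^{-1}-cM'\succeq\tfrac12\eta^2I.$$

Since $Z-Z_0=cZM'Z_0=O_F(\eta^{-2})$, Lemma 2 gives $\Psi(Z-Z_0)=O(\eta^{-2}d^{-1/2})$. Hence

$$\begin{aligned}cM'-c^2\Psi(I)+Z^{-1}+c^2\Psi(Z)&=Z_0^{-1}+\eta^4(F-I)+O(\eta^{-2}d^{-1/2})\\&\preceq(1-\eta^4+C\eta^6)I.\end{aligned}$$

Equation 9 proves (1).

(2) Let $\mathcal V$ be the span of the eigenvectors of $M$ with eigenvalues at least $t+\eta$. Its dimension is bounded. Let $M_-\preceq0$ be the negative part of $M$, and put

$$b=c(t+\eta)\in[1+\eta^2,2],\qquad H_0=c(M_-+X)-c^2\Psi(I).$$

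Then $H^\circ(t)\succeq H_0+bP_{\mathcal V}$, where $P_{\mathcal V}$ projects on $\mathcal V$. The proof of (1) gives $\lambda_1(H_0)<1$.

For a unit vector $u\in\mathcal V$, define

$$\Omega_0=\sum_{k\ge1}c^{2k}\Psi^k(uu^T)\succeq0,\qquad\Omega=uu^T+\Omega_0.$$

Then $c^2\Psi(\Omega)=\Omega_0$. Lemma 2 gives $\|\Psi(uu^T)\|\lesssim1/d$. It follows that $\|\Omega_0\|_F\lesssim1/(\eta\sqrt d)$ and $\mathrm{tr}\,\Omega_0\lesssim1/\eta$. Since $M_-u=0$, every $Z\succ0$ satisfies

$$\begin{aligned}&\mathrm{tr}\,\Omega\big[cM_-+buu^T-c^2\Psi(I)+Z^{-1}+c^2\Psi(Z)\big]\\&\qquad\ge b+\mathrm{tr}\,\Omega_0(Z^{-1}+Z-I)+c\,\mathrm{tr}\,\Omega_0M_-\\&\qquad\ge b+\mathrm{tr}\,\Omega_0-C/(\eta\sqrt d).\end{aligned}$$

Divide by $\mathrm{tr}\,\Omega=1+\mathrm{tr}\,\Omega_0$. Equation 9 gives $\lambda_1(H_0+buu^T)\ge1+\eta^3/C$.

Apply this on an $\eta^4$-net of the unit sphere of $\mathcal V$. It follows that $\lambda_1(H_0+buu^T)>z:=1+\eta^4$ for every unit $u\in\mathcal V$. Equivalently, $b\,u^T(zI-H_0)^{-1}u>1$ for every such $u$. By Sylvester's law of inertia, $H_0+bP_{\mathcal V}$ has $\dim\mathcal V$ eigenvalues above $z$. QED

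## Appendix C

**Proof of Theorem 1.** By invariance we may take $D=I$. Then $B$ has orthonormal rows, and every diagonal $\delta$ satisfies

$$\|\delta\|_F\le\sqrt g\,\|B\delta B^T\|_F. \tag{10}$$

Put $e_0=\sqrt{d/N}$ and $e=\sqrt{m/N}$. Then $e_0\le e\lesssim d^{-\gamma}$ and $e\le\sqrt d\,e_0$. The random bounds below hold on an event of probability arbitrarily close to 1, with $C$ depending on that probability.

Steps 1 and 2 show that, up to a common orthogonal change of basis,

$$Y=M+X+O(d^{-\gamma}),\qquad\|\hat{\mathcal P}-\mathcal P\|\lesssim d^{-\gamma},\qquad M=\frac{\mathcal P\Theta}{\rho\theta_*}. \tag{11}$$

*Step 1: known balances.* For later use, let

$$W=(I+\Theta')^{1/2}W_0(I+\Theta')^{1/2},\qquad W_0=\frac1n\sum_{k=1}^nz_kz_k^T, \tag{12}$$

where $N-m\le n\le N$ and $\Theta'=\Theta+O_F(e_0^2)$. Case (a) has $n=N$ and $\Theta'=\Theta$. The standard bound $\|W_0-I\|\lesssim e_0$ gives $W=W_0+\Theta+O_F(e_0^2)$.

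Set

$$\alpha=\frac{\mathrm{tr}\,W_0^{-1}}{\mathrm{tr}\,W_0^{-2}}=1+O(e_0),\qquad\bar w=\frac{\mathrm{tr}\,W_0}d,\qquad f(x)=\frac{x-\alpha}{x^2}.$$

Then $\mathrm{tr}f(W_0)=0$. For $|x-1|\lesssim e_0$, the function $f(x)-(x-\alpha)$ is $O(e_0^2)$ and its derivative is $O(e_0)$. Hence

$$\bar w-\alpha=O(e_0^2),\qquad f(W)-f(W_0)=W-W_0+O_F(e_0^2).$$

Orthogonal conjugation acts irreducibly on traceless symmetric matrices. So a uniformly rotated traceless $Z$ satisfies $\mathbb E\|\Pi Z\|_F^2\le\kappa\|Z\|_F^2$. Conditionally on the eigenvalues of $W_0$, apply this to

$$Z_1=W_0-\bar wI=O(e_0),\qquad Z_2=f(W_0)-Z_1=O(e_0^2).$$

We obtain $\|\Pi Z_1\|_F\lesssim e$ and $\|\Pi Z_2\|_F\lesssim ee_0$. Thus

$$\Pi f(W)=\Pi(W-\bar wI)+O_F(ee_0),\qquad\|\Pi(W-\bar wI)\|_F\lesssim e.$$

Let $D^\circ$ minimize eq 5 for this $W$ and the true $B$. Write $BD^\circ B^T=\alpha I+\Gamma$. The normal equations read $\Pi(W^{-1}\Gamma W^{-1})=\Pi f(W)$. On $T$, the operator on the left is the identity plus $O(e_0)$. Therefore $\Gamma=\Pi(W-\bar wI)+O_F(ee_0)$. The residual $R=W-BD^\circ B^T$ satisfies

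$$R=\mathcal PW_0+\mathcal P\Theta+O(ee_0),\qquad\|R\|_F\lesssim\sqrt d\,e_0,\qquad\|D^\circ-\alpha I\|_F\lesssim\sqrt g\,e. \tag{13}$$

Also $BD^\circ B^T=I+O(e)$, and $\|\mathcal PW_0\|\lesssim e_0$ by Appendix B. The normalization in step 2 of the procedure therefore changes $R$ by $O(ee_0)$ and $\mathcal P$ by $O(e)$. This proves eq 11 in case (a).

*Step 2: unknown balances.* Let $U$ be an orthonormal basis of the range of $A$. Use block indices 1 and 2 for the coordinates $Bx$ and $U^Tx$. Put $n=N-p$ and replace $S$ by $(N/n)S$. This rescaling does not change $Y$. By the eigenvalue gap shown below, it does not change the selected eigenvectors either.

Let $\Lambda=I+U^TAA^TU\succeq(1+\tau)I$ and $\Sigma_0=\mathrm{diag}(I,\Lambda)$. By A2 and the standard Wishart bound, $\Sigma_0^{-1/2}S\Sigma_0^{-1/2}=I+O(e)$. Hence

$$J:=S_{12}S_{22}^{-1}=O(e/\sqrt\tau),\qquad\|S_{22}^{-1}\|\le\frac{1+o(1)}{1+\tau}.$$

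The Schur complement $W=S_{11}-JS_{21}$ has a Wishart law with $n$ degrees of freedom. Its mean is the population Schur complement, which is $I+\Theta+O_F(e_0^2)$ by A2. So $W$ has the form of eq 12, and we keep $\alpha$, $D^\circ$, and $R$ from Step 1. The matrix

$$F=\begin{bmatrix}W^{-1/2}(B-JU^T)\\S_{22}^{-1/2}U^T\end{bmatrix}$$

satisfies $FSF^T=I$. It may therefore replace $S^{-1/2}$ in the procedure.

Write the current iterate as $\hat D=\alpha'I+\delta$, with $\alpha'\in\{1,\alpha\}$, and define

$$\beta=\frac{\|\delta\|_F+d^{1/4}e}{\sqrt\tau},\qquad\zeta=\frac{\sqrt g\,(e+\beta)}{\sqrt\tau}.$$

We maintain the conditions

$$B\hat DB^T=I+o(1),\qquad\beta\lesssim\begin{cases}\sqrt{gm/\tau}&\text{in case (b)},\\(gm)^{-3/4}&\text{in case (c)}.\end{cases} \tag{14}$$

In both cases they imply $\beta+\zeta\sqrt d\lesssim d^{-\gamma}$.

*The start.* In case (c), eq 14 follows directly from the assumptions. In case (b), let $F_0$ have the blocks $W^{-1/2}B$ and $0$. Then $\|F-F_0\|\lesssim\tau^{-1/2}$. By eq 10, the projectors on the ranges of $\delta\mapsto F\delta F^T$ and $\delta\mapsto F_0\delta F_0^T$ differ by $O(\sqrt{g/\tau})$. Applying them to $I_m$ gives

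$$F\hat DF^T=F_0D^\circ F_0^T+O_F(\sqrt{gm/\tau}),\qquad\|\hat D\|_F\lesssim\sqrt{gm}.$$

The second bound allows $F$ to be replaced by $F_0$ in the first. This proves eq 14.

*One iteration.* Under eq 14, the upper left block of $F\hat DF^T$ is $I+o(1)$. The lower right block has norm at most $1/2+o(1)$. The off-diagonal block is

$$W^{-1/2}\big[-\alpha'J+(B-JU^T)\delta U\big]S_{22}^{-1/2},$$

and its Schatten 4-norm is $O(\beta)$. Thus exactly $d$ eigenvalues exceed $3/4$. By the Davis–Kahan theorem, their eigenspace is spanned by the rows of $[I\ \ L]$, where $L$ has Schatten 4-norm $O(\beta)$.

The new balances have the same row space as

$$B'=W^{1/2}[I\ \ L]F=B+\Delta U^T,\qquad\Delta=-J+W^{1/2}LS_{22}^{-1/2}.$$

Here $\|\Delta\|\lesssim\zeta/\sqrt g$, and the Schatten 4-norm of $\Delta$ is $O(\beta)$. Therefore

$$W':=B'SB'^T=W+O_F(\beta^2),\qquad B'B'^T=I+O_F(\beta^2),\qquad\|\Pi'-\Pi\|\lesssim\zeta.$$

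The projector $\Pi'$ belongs to $B'$, and the last bound uses eq 10. With eq 13 we get

$$R':=W'-B'D^\circ B'^T=R+O_F(\beta^2+\zeta e).$$

Since $\Pi(W^{-1}RW^{-1})=0$ and $\|R\|\lesssim1$,

$$\|\Pi'(W'^{-1}R'W'^{-1})\|_F\lesssim\beta^2+\zeta\sqrt d\,e_0.$$

The normal equations for $D'=\mathrm{fit}(B')$ now give

$$\|B'(D'-D^\circ)B'^T\|_F+\|W'-B'D'B'^T-R\|_F\lesssim\beta^2+\zeta\sqrt d\,e_0. \tag{15}$$

By eq 10, it follows that $BD'B^T=I+o(1)$ and $\|D'-\alpha I\|_F\lesssim\sqrt g\,(e+\beta^2)$. Because $\sqrt g\,\beta/\sqrt\tau\le\zeta=o(1)$, the next value of $\beta$ is at most

$$C\beta_\infty+\beta/2,\qquad\beta_\infty=(\sqrt g+d^{1/4})\,e/\sqrt\tau.$$

The number $\beta_\infty$ obeys the bound in eq 14, so eq 14 persists.

At the start of the last iteration, $\beta\lesssim\beta_\infty+1/N$. Hence

$$\beta^2/e_0\lesssim gm/(\tau\sqrt N)+1/N\lesssim d^{-\gamma}.$$

By eq 15, the final residual is $R+O_F(d^{-\gamma}e_0)$. Also $B'D'B'^T=I+O(d^{-\gamma})$ and $\|\Pi'-\Pi\|\lesssim d^{-\gamma}$. Equation 11 follows as in Step 1.

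*Step 3: counting.* By eq 11 and Lemma 2(3), $H(t)=H^\circ(t)+O(d^{-\gamma})$ and $\max_j|\hat\rho_j-\rho_j|\lesssim d^{-\gamma}$. Lemma 3 gives

$$\max_j\big|\nu_j-\max\{1,\lambda_j(M)\}\big|\le2\eta.$$

Put $t_k^\circ=\theta_k/\theta_*$. By eq 4, $\lambda_j(M)_+=\pi_j(t^\circ)/\rho+O(\eta^2)$. Discard the entries $t_k^\circ\le1$ and round the others up to the grid. The resulting tuple satisfies eq 7. This proves the upper bound on $l$.

Let $t$ be the selected tuple. Its length and entries are bounded. The lists $\max\{1,\pi_j(t)/\rho\}$ and $\max\{1,\pi_j(t^\circ)/\rho\}$ differ uniformly by $O(\eta)$.

Suppose the lower bound on $l$ failed along a sequence of such outcomes. Pass to a subsequence on which $t$, $t^\circ$, and each $\mu_i=(\rho_i)_+/\rho$ converge. We have $\mu_1=1$, and Lemma 2 gives $\mu_i\lesssim i^{-1/2}$. So only boundedly many products $t_k\mu_i$ or $t_k^\circ\mu_i$ can exceed 1.

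In the limit, the two tuples generate the same products above 1, with the same multiplicities. The largest such product is the largest entry of each tuple. Remove that entry and its products from both sides, and repeat. The two limiting tuples must have the same entries above 1. This contradicts $\hat r<\#\{k:t_k^\circ\ge1+\varepsilon\}$. QED

## Appendix D

**Proof of Theorem 2.** We use the conditioned second moment method, as in [21]. Take $D=I$ and use the block coordinates of Appendix C, so the original covariance is $\Sigma_0=\mathrm{diag}(I,\Lambda)$.

For a unit vector $v$, put $M_v=\mathcal P(vv^T)$. Let $\delta_v$ be the diagonal matrix with

$$B\delta_vB^T=\theta\,\Pi(vv^T).$$

By eq 10, $\|\delta_v\|_F\le\sqrt g\,\theta$. The $i$th entry of $\delta_v$ is $\theta\,v^TF_iv$, where the $F_i\in T$ form the basis dual to the $b_ib_i^T$. We have $\mathrm{tr}F_i=1$ and $\|F_i\|_F^2=(G^{-1})_{ii}\le g\le N$. For uniform $v$, the Hanson–Wright inequality therefore gives

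$$\|\delta_v\|\lesssim\theta\sqrt g\,(\log m)/d=o(1)$$

with probability tending to 1.

Draw $v$ from the uniform law, conditioned on this bound and on the conclusion of Lemma 1 for a single PC of strength $\theta_*$. This law has density at most $1+o(1)$. Under it, $\lambda_1(M_v)\le\rho+o(1)$ always holds.

Every alternative has the weak loading $a_1=\sqrt\theta\,B^Tv$. Put $s=N\theta^2/d\le(1-\varepsilon)^2/\rho$.

We need two formulas. For $N$ samples, let $\mathcal L_i$ be the likelihood ratio of $N(0,I+E_i)$ to $N(0,I)$, with $\|E_i\|<1$. Gaussian integration gives

$$\mathbb E_0\,\mathcal L_1\mathcal L_2=\det(I-E_1E_2)^{-N/2}. \tag{16}$$

For uniform $v$, Jensen's inequality over the length of a Gaussian vector gives

$$\mathbb E\exp\big(\tfrac12sd\,v^TEv\big)\le\det(I-sE)^{-1/2}\qquad\text{if }s\lambda_1(E)<1. \tag{17}$$

We show that the likelihood ratio of a mixture over $v$ has bounded second moment. By Cauchy–Schwarz, events of vanishing probability under $\Sigma_0$ then have vanishing probability under the mixture.

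*The range $\kappa\le\varepsilon$.* Leave $A$ and $D$ unchanged. Here $\rho\ge1-\varepsilon$, so $s\le1-\varepsilon$. Let $w$ be an independent copy of $v$. By eqs 16 and 17, the second moment is

$$\mathbb E\,[1-\theta^2(v^Tw)^2]^{-N/2}\le(1+o(1))\Big(1-\frac s{1-\theta^2}\Big)^{-1/2},$$

which is bounded.

*The range $\kappa>\varepsilon$.* Now $d^2\lesssim m$, so $N\theta^4\to0$. First consider the covariances

$$\Sigma_v^\circ=\mathrm{diag}(I+\theta M_v,\Lambda).$$

Since $\|M_vM_w\|_F\le1$ and $\mathrm{tr}(M_vM_w)=v^TM_wv$,

$$-\log\det(I-\theta^2M_vM_w)\le\theta^2v^TM_wv+\theta^4.$$

For large $m$ we have $s\lambda_1(M_w)\le1-\varepsilon$. Also $\mathrm{tr}M_w=0$ and $\|M_w\|_F\le1$. Use $-\log(1-x)\le x+x^2/\varepsilon$ for $x\le1-\varepsilon$. Equations 16 and 17 bound the second moment by

$$(1+o(1))\sup_w\det(I-sM_w)^{-1/2}\le(1+o(1))\,e^{s^2/(2\varepsilon)}.$$

It remains to approximate $\Sigma_v^\circ$ by a model of the form of eq 1. Take the noise covariance $I-\delta_v$, which is positive for large $m$.

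In case (b), keep $A$. The resulting covariance agrees with $\Sigma_v^\circ$ in block 11, and its other blocks differ by those of $-\delta_v$. The Kullback–Leibler divergence for $N$ samples is at most

$$CN\|\delta_v\|_F^2/\tau\lesssim gd/\tau\to0.$$

In case (c), write $\delta=\delta_v$ and $\Lambda'=\Lambda-I+\delta_{22}\succeq(\tau-o(1))I$. Replace $AA^T$ by

$$\begin{bmatrix}\delta_{12}\Lambda'^{-1}\delta_{21}&\delta_{12}\\\delta_{21}&\Lambda'\end{bmatrix},$$

which is positive semidefinite of rank $p$. The covariance is then $\Sigma_v^\circ+\mathrm{diag}(\delta_{12}\Lambda'^{-1}\delta_{21},0)$. The divergence is at most

$$CN\|\delta\|_F^4\lesssim g^2d^2/N\to0.$$

In both cases, Pinsker's inequality shows that the mixture of these models is within $o(1)$ of the previous mixture in total variation. This proves (2).

*Parameters of the alternatives.* For $\kappa\le\varepsilon$ there is nothing to check. For $\kappa>\varepsilon$, the noise variances change by factors $1+o(1)$. The unnormalized balances are $B$ in case (b), and $B-\delta_{12}\Lambda'^{-1}U^T=B+O(\sqrt g\,\theta)$ in case (c). In case (c), eq 10 shows that the map $E\mapsto BEB^T$ on diagonal matrices changes by a relative amount $O(g\theta)=O(d^{-\gamma})$. In both cases the normalizing factor is $I+O(d^{-\gamma})$.

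Thus $\mathcal P$ and the weak direction change by $O(d^{-\gamma})$, the weak strength is $(1+O(d^{-\gamma}))\theta$, and $g$ changes by a factor $1+o(1)$. Lemma 2(3) and the conditioning on $v$ give eq 4 and the statement about $\theta_*$. Interlacing gives the statement about $\tau$. Finally, in case (c), $\|\delta_v\|_F\lesssim\sqrt{d/m}/(gm)=o(1/(gm))$. So the original variances are admissible starting values. QED

## Appendix E

**Proof of Theorem 3.** (1) The lower bound is in Lemma 2. For uniform $v$,

$$\mathbb E\|\mathcal P(vv^T)\|_F^2=\frac{2\dim T^\perp}{d(d+2)}\le1-\kappa.$$

The proof of Lemma 1 shows that $\|\mathcal P(vv^T)\|_F\ge\rho-o(1)$ with probability tending to 1. This gives the upper bound.

(2) Let $Z$ be the Gaussian matrix, with columns $z_i$. Condition on the other columns, and consider the distance of $z_iz_i^T$ from the span of the other $z_jz_j^T$. Its mean square is at least twice the codimension of that span, hence at least $d^2/K$. It is a $4\sqrt d$-Lipschitz function on the ball $\|z_i\|\le2\sqrt d$. Gaussian concentration shows that it exceeds $d/C$ with probability $1-O(e^{-d/C})$.

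Also $\|ZDZ^T\|\lesssim m\min_i\sigma_i^2$ with probability tending to 1. With $B=(ZDZ^T)^{-1/2}Z$, the corresponding distance for $\sigma_i^2b_ib_i^T$ is at least $d/(Cm)$. Its inverse square is $(G^{-1})_{ii}$. Hence $g\le\mathrm{tr}\,G^{-1}\lesssim m^3/d^2\le m^2$.

If $\kappa\to0$, the formula for $\theta_*$ follows from (1). By passing to subsequences we may assume that $\kappa$ is bounded below. Then $d/m\to0$ and $ZDZ^T/\mathrm{tr}D=I+o(1)$. By Lemma 2(3) we may replace $T$ by the span of the $z_iz_i^T$.

For this span, rotational invariance gives $\mathbb E\,\Phi(I)=(1+1/d)(1-\kappa)I$. Deleting one column adds $2Q^2/d$ to $\Phi(I)$, for some $Q$ with $\|Q\|_F=1$. The Efron–Stein inequality gives

$$\mathbb E\|\Phi(I)-\mathbb E\,\Phi(I)\|_F^2\lesssim m/d^2\le1.$$

Let $E\succeq0$ be an eigenvector for $\rho$ with $\|E\|_F^2=d$. Lemma 2 gives $\|E\|\le2/\rho$, so $\mathrm{tr}E\ge\rho d/2$. In probability,

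$$\rho\,\mathrm{tr}E=\mathrm{tr}(E\,\Phi(I))=(1+1/d)(1-\kappa)\,\mathrm{tr}E+O(\sqrt d).$$

Therefore $\rho=1-\kappa+o(1)$.

(3) The columns of the incidence matrix $Z$ have the forms $\pm\xi_u$ and $\xi_u-\xi_w$. Their outer products span the space $T_0$ of symmetric matrices that vanish on the unjoined pairs. For this space, eq 2 becomes

$$\Phi_0(E)_{uu}=\frac1d\sum_w\bar A_{uw}E_{ww},\qquad\Phi_0(E)_{uw}=\frac1d\bar A_{uw}E_{wu}\quad(u\ne w).$$

The largest eigenvalue of $\Phi_0$ is $\lambda_1(\bar A)/d$.

Let $R^2$ be the correlation matrix of $ZDZ^T$, with $R\succ0$. The space $T_0$ is invariant under diagonal congruence, so we may take $T=R^{-1}T_0R^{-1}$. Diagonal dominance gives $\|R\|^2\le2$. Let $\sigma_{uw}^2$ be the noise variance of the stream between $u$ and $w$, or zero if there is none. Let $\Delta_u$ be the total noise variance at unit $u$. Then

$$\|I-R\|_F^2\le\|I-R^2\|_F^2=\sum_{u\ne w}\frac{\sigma_{uw}^4}{\Delta_u\Delta_w}\le d\max_{u,w}\frac{\sigma_{uw}^2}{\Delta_w}=o(d).$$

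The spaces $T$ and $T_0$ have equal dimensions. Summing over an orthonormal basis $E_i$ of $T$,

$$\|\mathcal P-\mathcal P_0\|_F^2=2\sum_i\|\mathcal P_0E_i\|_F^2\le2\sum_i\|E_i-RE_iR\|_F^2\le2\|I\otimes I-R\otimes R\|_F^2=o(d^2).$$

Lemma 2(3) completes the proof. QED

## Literature Cited

(1) Valle, S.; Li, W.; Qin, S. J. Selection of the number of principal components: the variance of the reconstruction error criterion with a comparison to other methods. *Ind. Eng. Chem. Res.* **1999**, *38*, 4389–4401.

(2) Wax, M.; Kailath, T. Detection of signals by information theoretic criteria. *IEEE Trans. Acoust. Speech Signal Process.* **1985**, *33*, 387–392.

(3) Baik, J.; Ben Arous, G.; Péché, S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* **2005**, *33*, 1643–1697.

(4) Onatski, A.; Moreira, M. J.; Hallin, M. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Stat.* **2013**, *41*, 1204–1231.

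(5) Leeb, W.; Romanov, E. Optimal spectral shrinkage and PCA with heteroscedastic noise. arXiv:1811.02201.

(6) Fan, J.; Guo, J.; Zheng, S. Estimating number of factors by adjusted eigenvalues thresholding. *J. Am. Stat. Assoc.* **2022**, *117*, 852–861.

(7) Landa, B.; Kluger, Y. The Dyson equalizer: adaptive noise stabilization for low-rank signal detection and recovery. arXiv:2306.11263.

(8) Landa, B.; Strino, F.; Parisi, F.; Li, R.; Kluger, Y. Blind noise equalization for large data matrices under general variance profiles. arXiv:2611.08784.

(9) Ledermann, W. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* **1937**, *2*, 85–93.

(10) Anderson, T. W.; Rubin, H. Statistical inference in factor analysis. In *Proceedings of the Third Berkeley Symposium*, 1956; Vol. 5, pp 111–150.

(11) Narasimhan, S.; Shah, S. L. Model identification and error covariance matrix estimation from noisy data using PCA. *Control Eng. Pract.* **2008**, *16*, 146–155.

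(12) Farnè, M. Structural latent dimension under declared links: margins, tangent cones and detection limits. arXiv:2611.19322.

(13) Pak, A.; Ko, J.; Krzakala, F. Optimal algorithms for the inhomogeneous spiked Wigner model. *Adv. Neural Inf. Process. Syst.* **2023**, *36*.

(14) Mergny, P.; Ko, J.; Krzakala, F. Spectral phase transition and optimal PCA in block-structured spiked models. arXiv:2403.03695.

(15) Bandeira, A. S.; Cipolloni, G.; Schröder, D.; van Handel, R. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

(16) De, D.; Kunisky, D. Computational and statistical lower bounds for low-rank estimation under general inhomogeneous noise. arXiv:2510.08541.

(17) Jöreskog, K. G.; Goldberger, A. S. Factor analysis by generalized least squares. *Psychometrika* **1972**, *37*, 243–260.

(18) Saade, A.; Krzakala, F.; Zdeborová, L. Spectral clustering of graphs with the Bethe Hessian. *Adv. Neural Inf. Process. Syst.* **2014**, *27*.

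(19) Brailovskaya, T.; van Handel, R. Universality and sharp matrix concentration inequalities. arXiv:2201.05142.

(20) Lehner, F. Computing norms of free operators with matrix coefficients. *Am. J. Math.* **1999**, *121*, 453–486.

(21) Perry, A.; Wein, A. S.; Bandeira, A. S.; Moitra, A. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Stat.* **2018**, *46*, 2416–2451.
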